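# Semi-parametric goodness-of-fit testing for the whole INAR model class: which alternatives can be detected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-valued autoregressive (INAR) processes are a standard model for time series of counts. Their goodness-of-fit tests, including the recent semi-parametric ones, fix the model order, so a rejection never excludes the model class itself. In this paper, we determine when the class can be rejected if neither the order nor the innovation distribution is specified. We identify the ergodic components of weak limits of INAR processes as INAR($\infty$) processes with additional Poisson immigration, whose latent intensity obeys the same autoregression. Every other stationary ergodic process with finite mean is detected consistently by tests that keep their level in finite samples, for all orders and all innovation distributions. Against the exceptional processes, the best attainable power at level $\gamma$ is exactly $\gamma$ or $\min(1,e\gamma)$. These results exclude unit-root alternatives, and they require either an arbitrarily slow decay of the INAR coefficients or an alternative with an entire conditional probability generating function. In particular, Poisson INGARCH processes can be distinguished from all INAR models at once, whereas no parameter-driven Poisson model can be detected with power above 13.6% at the 5% level. For decaying coefficients, we also give an order-free test with explicit critical values.

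## 1 Introduction

The integer-valued autoregressive (INAR) model carries the classical autoregression over to time series of counts. In the formulation of Du and Li (1991), an INAR($p$) process satisfies

$$X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z,\tag{1.1}$$

where $\alpha_j\ge0$, $\sum_j\alpha_j<1$, and the innovations $\varepsilon_t$ are i.i.d. with distribution $G$ on $\mathbb N_0$. The binomial thinning $\alpha_j\circ X_{t-j}$ (Steutel and van Harn, 1979) is a sum of $X_{t-j}$ Bernoulli($\alpha_j$) variables. All of these variables are independent of each other and of the innovations.

Most goodness-of-fit tests for (1.1) prescribe a parametric family for $G$, see e.g. Meintanis and Karlis (2014) and Hudecová et al. (2015). Faymonville et al. (2024) remove this restriction. Combining the joint probability generating function (pgf) with the estimator of Drost et al. (2009), they test

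$$H_0^{\rm semi}:\ (X_t)\text{ is INAR}(p)\text{ for some }G.\tag{1.2}$$

Their bootstrap is justified in Faymonville and Jentsch (2025). Goto and Fujimori (2023) test the thinning distribution through its first two moments.

In all of this work the order is fixed. When Faymonville et al. (2024) reject an INAR(1) model for stock transaction counts, the cause may be the order or the INAR mechanism itself. Autocorrelations cannot decide this, since a linear INGARCH process has the autocorrelations of an INAR($\infty$) process. Moreover, the simulations of these authors show that an unspecified $G$ lets INAR models come very close to some of their competitors. We therefore study the hypothesis

$$H_0^{\rm class}:\ (X_t)\text{ is INAR}(p)\text{ for some }p\text{ and some }G.\tag{1.3}$$

For real-valued series, the analogous hypothesis cannot be tested. Bickel and Bühlmann (1996, 1997) show that the closure of the linear processes contains Poisson sums of independent copies of any stationary process. Consequently, no test of linearity with level below $1/e$ is consistent against any stationary alternative. Ryabko (2012) shows, for finite alphabets, that testability is governed in general by the ergodic components of the closure of the null hypothesis. To our knowledge, these components have not been determined for INAR processes. A recent preprint (arXiv:2612.26908) constructs a consistent test of the different hypothesis that a point process is a Cox process.

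We show that (1.3), unlike linearity, can be rejected for many processes, and we characterize these processes. The negative half of our result adapts the construction of Bickel and Bühlmann, from which the factor $e$ originates, and our passage from closures to tests follows Ryabko. The main new result is Theorem 2.2, which says that limits of INAR processes imitate nothing beyond one explicit class. Its proof must allow for orders far above the sample size, coefficient sums arbitrarily close to one, and innovations without any uniform moment bound.

In Section 2, we describe the limits of INAR processes and derive the power envelope for (1.3). Section 3 presents an explicit test statistic. We apply the results to the usual count time series models in Section 4 and conclude in Section 5. The proofs are collected in Appendix A.

## 2 Semi-parametric testing of the INAR model class

### 2.1 Null hypothesis and power envelope

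To cover restricted versions of (1.3) as well, we fix a non-increasing sequence $c_j\in(0,1]$ with $j^{-1}\log c_j\to0$. Let

$$A=\Big\{\alpha=(\alpha_j)_{j\ge1}:\ 0\le\alpha_j\le c_j,\ \ |\alpha|:=\sum_j\alpha_j<1\Big\}.$$

Let $\mathcal N$ be the set of laws of stationary processes (1.1) with any finite order, coefficients in $A$, and any $G$ with finite mean. The choice $c_j\equiv1$ imposes no restriction. Choices such as $c_j=j^{-2}$ or $c_j=1/\log(j+2)$ make the coefficients decay.

A test is a function $\varphi_n:\mathbb N_0^n\to[0,1]$ of $X_1,\dots,X_n$. It has level $\gamma\in(0,1)$ if $E_Q\varphi_n\le\gamma$ for all $Q\in\mathcal N$. The power envelope at an alternative $P$ is

$$\beta_n(P)=\sup\{E_P\varphi_n:\ \varphi_n\text{ has level }\gamma\},\qquad \beta(P)=\lim_{n\to\infty}\beta_n(P).\tag{2.1}$$

The limit exists because $\beta_n(P)$ is non-decreasing in $n$.

Write $X_{<t}=(X_s)_{s<t}$. We call $P$ *critical* if, for some $\alpha$ with $|\alpha|=1$, the law of $X_0$ given $X_{<0}$ is that of $\sum_j\alpha_j\circ X_{-j}$. These are the unit-root INAR($\infty$) processes without innovations. They include periodic sequences and the zero process.

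**Assumption 1.** *The law $P$ is stationary and ergodic, has finite mean, and is not critical.*

**Assumption 2.** *Either $c_j\to0$, or $P$ has an entire conditional pgf, that is,*

$$E_P\big(u^{X_0}\mid X_{<0}\big)<\infty\quad\text{a.s. for all }u>1.\tag{2.2}$$

Condition (2.2) holds for all conditionally Poisson processes, all processes with Poisson marginals, and all bounded processes.

### 2.2 Cox-INAR processes

Let $\alpha\in A$, let $G$ have finite mean, and let $(\lambda_t)$ be a non-negative stationary process with finite mean. Given $\lambda$, let $N_t\sim{\rm Poi}(\lambda_t)$ be independent. Take $(\lambda,N)$, the innovations and the thinnings to be independent. We denote by $\mathcal C^+$ the set of laws of the stationary finite-mean solutions of

$$X_t=\sum_{j\ge1}\alpha_j\circ X_{t-j}+\varepsilon_t+N_t.\tag{2.3}$$

We call $X$ a *Cox-INAR process* if, in addition, the intensity satisfies

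$$\lambda_t=\sum_{j\ge1}\alpha_j\lambda_{t-j}+Z_t,\qquad Z_t\ge0,\tag{2.4}$$

with the same coefficients. The stationary process $Z$ may have any dependence structure. Let $\mathcal C$ be the set of Cox-INAR laws. Taking $\alpha=0$ and $\varepsilon_t=0$ shows that $\mathcal C$ contains every Poisson model with a latent stationary intensity of finite mean.

A non-negative process is *infinitely divisible* if, for every $k$, it has the law of a sum of $k$ i.i.d. non-negative stationary processes. Let $\mathcal C_{\rm ID}\subset\mathcal C$ consist of the laws that have a representation with infinitely divisible $Z$.

### 2.3 Asymptotic theory

We regard all laws as measures on the compact space $(\mathbb N_0\cup\{\infty\})^{\mathbb Z}$ and write $\overline{\mathcal N}$ for the weak closure of $\mathcal N$. We first show that INAR processes imitate every Cox-INAR process.

**Proposition 2.1 (Cox-INAR laws inside the closure).** *For every $P\in\mathcal C$ there is a $Q\in\overline{\mathcal N}$, concentrated on $\mathbb N_0^{\mathbb Z}$, with $Q\ge e^{-1}P$. Moreover, $\mathcal C_{\rm ID}\subset\overline{\mathcal N}$.*

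See Subsection A.2 for the proof. The construction stores a typical path of $Z$ in tiny coefficients at high lags. A rare, huge innovation then reproduces this path, up to the Poisson noise created by the thinning.

The converse is the core of the paper. Let $F$ be the event that all $X_t$ are finite. For a Borel set $\mathcal A$ of ergodic laws, let $E_{\mathcal A}$ be the invariant event that the ergodic component of $X$ lies in $\mathcal A$.

**Theorem 2.2 (Limits of INAR processes).** *Let $Q\in\overline{\mathcal N}$, and suppose that $Q(E_{\mathcal A})>0$ for a Borel set $\mathcal A$ of laws satisfying Assumptions 1 and 2. Then there are $\alpha\in A$, a distribution on $\mathbb N_0$ with finite mean and pgf $g$, and a stationary pair $(X,\lambda)$ with the following properties. The process $X$ has law $Q$, the $[0,\infty]$-valued process $\lambda$ is infinitely divisible, and almost surely on $F$,*

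$$E\big(u^{X_0}\mid X_{<0},\lambda\big)=g(u)\,e^{-(1-u)\lambda_0}\prod_{j\ge1}\big(1-\alpha_j(1-u)\big)^{X_{-j}},\qquad 0<u<1,\tag{2.5}$$

$$\lambda_0\ge\sum_{j\ge1}\alpha_j\lambda_{-j}.\tag{2.6}$$

*In particular, almost every ergodic component of $Q$ with finite mean belongs to $\mathcal C$.*

We prove this in Subsection A.3. The difficult limits are those in which a large coefficient escapes to an infinite lag, possibly while tending to one. We show that such a limit either reduces to (2.5) or lets a family double its size repeatedly at a bounded cost per member. In the second case, the conditional tails are at least exponential, which (2.2) rules out.

### 2.4 Power properties

The two results above determine the power envelope, which takes only three values.

**Theorem 2.3 (Power envelope for $H_0^{\rm class}$).** *Let $P$ satisfy Assumptions 1 and 2.*

*(a) If $P\notin\mathcal C$, then $\beta(P)=1$. Moreover, for any countable union of weakly compact sets of such laws, a single sequence of level-$\gamma$ tests rejects eventually, almost surely, under each of its members.*

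*(b) If $P\in\mathcal C\setminus\mathcal C_{\rm ID}$, then $\beta(P)=\min(1,e\gamma)$.*

*(c) If $P\in\mathcal C_{\rm ID}$, then $\beta(P)=\gamma$.*

*The bounds $\beta_n\le e\gamma$ on $\mathcal C$ and $\beta_n\le\gamma$ on $\mathcal C_{\rm ID}$ hold for every $n$, without Assumptions 1 and 2.*

See Subsection A.4 for the proof. For $\gamma<1/e$, the INAR class can thus be rejected consistently if and only if the data are not Cox-INAR.

**Remark 2.4 (Relation to tests of fixed order).** The INAR processes behind the upper bounds have orders larger than $n$. There is no conflict with the consistency results for (1.2), or with procedures whose level holds only asymptotically at each fixed null law. The tests in (a), by contrast, keep their level even for these orders.

Stable INAR models with Poisson innovations have no comparable ability to imitate other processes.

**Proposition 2.5 (Parametric innovations).** *Restrict $\mathcal N$ to Poisson innovations and to $|\alpha|\le\bar\alpha$ for a fixed $\bar\alpha<1$. Then $\beta(P)=1$ for every $P$ that satisfies Assumptions 1 and 2 and is not an INAR($\infty$) process with Poisson innovations.*

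The proof is given in Subsection A.5. Since the construction in Proposition 2.1 changes $|\alpha|$ arbitrarily little, the failure to detect latent intensities is a price of leaving $G$ unspecified.

## 3 An order-free test statistic

The tests in Theorem 2.3(a) come from a compactness argument. If $c_j\to0$, an explicit test is available. It uses a weighted $L_2$ distance between pgfs, as in Faymonville et al. (2024), but replaces the fitted model by a set of laws that accounts for all higher lags.

For $J\ge1$, let $\mathcal M_J(\alpha,G)$ be the set of laws of $(X_1,\dots,X_{2J})$ generated as follows. The counts $(X_1,\dots,X_J,Y_{J+1},\dots,Y_{2J})$ have an arbitrary joint law, and, with new thinnings and innovations,

$$X_t=\sum_{j=1}^J\alpha_j\circ X_{t-j}+c_J\circ Y_t+\varepsilon_t,\qquad J<t\le2J.\tag{3.1}$$

Each $\mathcal M_J(\alpha,G)$ is convex. Let $\mathcal M_J$ be their union over $\alpha\in A$ and all $G$, and let $g_R$ denote the pgf of a law $R$. For $J\le n/2$, put $N=n-2J+1$ and

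$$\widehat g_J(\mathbf u)=\frac1N\sum_{s=0}^{N-1}\prod_{j=1}^{2J}u_j^{X_{s+j}},\qquad
T_{n,J}=N\inf_{R\in\mathcal M_J}\int_{[0,1]^{2J}}\big(\widehat g_J(\mathbf u)-g_R(\mathbf u)\big)^2w_J(\mathbf u)\,d\mathbf u .$$

Here $w_J$ is any almost everywhere positive probability density.

**Theorem 3.1 (Level and consistency).** *Reject $H_0^{\rm class}$ if*

$$T_{n,J}>2J\log\frac{2J^2(J+1)}{\gamma}\quad\text{for some }J\le n/2.$$

*This test has level $\gamma$ for every $n$. If $c_j\to0$ and $P\notin\mathcal C^+$ satisfies Assumption 1, then $T_{n,J}/n$ converges $P$-almost surely to a positive constant for some $J$. In particular, the test is consistent against all such $P$.*

See Subsection A.6 for the proof. The larger class $\mathcal C^+$ appears because the statistic does not use (2.4).

## 4 Applications to count time series models

Cox (1981) divides time series models into observation-driven and parameter-driven ones. For Poisson models, this division turns out to separate the detectable alternatives from the undetectable ones. We refer to Weiß (2018) for the models named below.

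**Corollary 4.1 (Detectable alternatives).** *Let $P$ be stationary and ergodic with finite positive mean, and suppose that one of the following holds.*

*(a) Given $X_{<0}$, we have $X_0\sim{\rm Poi}(M_0)$, and for some $L$ the mean $M_0$ is not a function of $X_{<-L}$.*

*(b) The marginal law is Poisson, and $P$ is not a Poisson INAR law with at most one non-zero coefficient.*

*(c) The counts are bounded, and they are neither i.i.d. nor periodic.*

*(d) Given $X_{<0}$, $X_0$ is negative binomial with fixed size $\nu$ and mean $M_0=b_0+\sum_{j\ge1}b_jX_{-j}$, where $b_0,b_1>0$ and $b_j\ge0$.*

*Then $P$ satisfies Assumption 1 and $P\notin\mathcal C^+$. In cases (a)–(c), we have $\beta(P)=1$ even for $c_j\equiv1$. If $c_j\to0$, the test of Theorem 3.1 is consistent in all four cases.*

Case (a) includes all Poisson INGARCH processes with non-zero feedback from past counts. Case (b) includes dependent Poisson DAR(1) and INMA processes, and case (c) includes dependent binomial AR processes.

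**Corollary 4.2 (Undetectable alternatives).** *Given a non-negative stationary process $Z$ with finite mean, let $X_t\sim{\rm Poi}(Z_t)$ be independent. Then $\beta_n(P)\le e\gamma$ for all $n$, and $\beta_n(P)=\gamma$ if $Z$ is infinitely divisible. If $Z$ is bounded and ergodic and $X$ is not i.i.d., then $\beta(P)=\min(1,e\gamma)$.*

Both corollaries are proved in Subsection A.7. Table 1 lists some consequences.

**Table 1.** Best attainable limiting power at the 5% level. All processes are assumed to be ergodic and serially dependent.

| Data generating process | Coefficient bound | $\beta(P)$ |
|---|---|---|
| Poisson INARCH or INGARCH | none needed | $1$ |
| Poisson DAR(1), Poisson INMA, binomial AR | none needed | $1$ |
| Negative binomial INGARCH as in Corollary 4.1(d) | $c_j\to0$ | $1$ |
| Poisson hidden Markov model with finitely many states | none needed | $0.05e\approx0.136$ |
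| Poisson model with a latent non-negative AR intensity driven by gamma innovations | none needed | $0.05$ |

## 5 Conclusion

We determined which count processes can be distinguished from the INAR class when the order and the innovation distribution are both unknown. Under Assumptions 1 and 2, the only obstruction is a latent Poisson immigration satisfying (2.4). Data can therefore exclude every INAR model in favor of a Poisson autoregression, but they cannot reliably do so in favor of a Poisson hidden Markov model.

Some questions remain open. We did not classify critical alternatives, or alternatives violating (2.2) when the coefficients are unrestricted. The latter include negative binomial INGARCH processes. The critical values in Theorem 3.1 are conservative, and we have not studied the finite-sample power of that test.

## Appendix A: Proofs

### A.1 Notation and auxiliary results

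We use the branching description of INAR processes (Dion et al., 1995). The variable $X_t$ counts the individuals at time $t$, of which $\varepsilon_t$ are immigrants. An individual at time $s$ has a child at time $s+j$ with probability $\alpha_j$, independently over $j$. Its *family* consists of itself and its descendants.

Let $C_t$ count the members at time $t$ of a family started at time $0$. Then $EC_t=\psi_t$, where $\psi=\sum_{k\ge0}\alpha^{*k}$ and $*$ denotes convolution. We write $|\cdot|$ for the $\ell^1$ norm and $\langle f,x\rangle=\sum_tf_tx_t$. The letter $f$ always denotes a non-negative sequence with finite support. We repeatedly use that an invariant event of a stationary process is determined by its past, up to a null set.

**Lemma A.1.** *Let $(X,\lambda)$ be stationary with finite means and satisfy (2.5) with $|\alpha|<1$. Then $X$ has the law defined by (2.3), and*

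$$Ee^{-\langle f,X\rangle}=Ee^{-\langle q,\lambda\rangle}\prod_sg(1-q_s),\qquad q_s=1-Ee^{-\sum_tf_tC_{t-s}}\le\sum_tf_t\psi_{t-s}.\tag{A.1}$$

*Proof.* Given $\lambda$ and $X_{<-T}$, the process evolves according to (2.3). The expected number of individuals at time $t$ with an ancestor before $-T$ is

$$EX_0\sum_{k\ge0}\psi_{t+T-k}\sum_{j>k}\alpha_j,$$

which tends to zero as $T\to\infty$. Hence $X$ is, in law, the superposition of the families of the $\varepsilon_s+N_s$ immigrants, $s\in\mathbb Z$. This gives (A.1). $\square$

The next bound holds uniformly up to total mass one, which is needed near the unit root.

**Lemma A.2.** *Let $b=(b_j)_{j\ge1}$ be non-negative with $|b|\le1$, and let $U=\sum_{k\ge1}b^{*k}$. Then $\sup U\le10\max b$.*

*Proof.* The number $U_t$ is the probability that a possibly terminating renewal process visits $t$. Thus $U\le1$, and we may assume $m:=\max b\le1/4$. Put $\bar b_j=1-\sum_{i\le j}b_i$. Decomposing by the last renewal up to time $t$ gives $\sum_{0\le j<t}\bar b_jU_{t-j}\le1$.

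Now consider $U_t=b_t+\sum_{1\le j<t}b_jU_{t-j}$. The terms with $\bar b_j\ge1/4$ sum to at most $4m$. The remaining indices have $b$-mass at most $m+1/4\le1/2$. Therefore $\sup U\le5m+\frac12\sup U$. $\square$

**Lemma A.3.** *Let $X^n$ be stationary INAR processes with tight innovation laws and mean family sizes $\psi^n$. Let $v^n\ge0$ satisfy $\sup(v^n*\psi^n)\to0$. Then every weak limit of $v^n*X^n$ in $[0,\infty]^{\mathbb Z}$ is infinitely divisible.*

*Proof.* Write $v^n*X^n=\sum_s\xi^{n,s}$, where $\xi^{n,s}$ is the contribution of the families of the immigrants at time $s$. These terms are independent, and

$$x_{n,s}:=1-Ee^{-\langle f,\xi^{n,s}\rangle}\le E\min\{1,\ \varepsilon_s^n|f|\sup(v^n*\psi^n)\}\to0$$

uniformly in $s$. Hence $\prod_s(1-x_{n,s})-\exp(-\sum_sx_{n,s})\to0$. Adding a Poisson($1/k$) number of independent copies of each $\xi^{n,s}$ gives a stationary process with Laplace functional $\exp(-k^{-1}\sum_sx_{n,s})$. By compactness, these processes have a subsequential limit, which is the required $k$th root. $\square$

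The last lemma is a version of the argument of Ryabko (2012). Let $\widehat P_n$ be the law of a uniformly shifted periodic extension of $X_1,\dots,X_n$, and let $d$ metrize weak convergence. Under an ergodic law $P$, we have $\widehat P_n\to P$ almost surely.

**Lemma A.4.** *For every compact set $\mathcal A$ of ergodic laws,*

$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\sup_{Q\in\mathcal N}Q\big(d(\widehat P_n,\mathcal A)\le\epsilon\big)\le\sup_{Q\in\overline{\mathcal N}}Q(E_{\mathcal A}).$$

*Proof.* Choose $\epsilon_k\to0$, $n_k\to\infty$ and $Q_k\in\mathcal N$ along which the probabilities converge to the left-hand side, say $m$. Along a subsequence, $Q_k\to Q$, and the law of $\widehat P_{n_k}$ under $Q_k$ converges to some $\Pi$. The portmanteau theorem gives $\Pi(\mathcal A)\ge m$. On each cylinder set, $E_{Q_k}\widehat P_{n_k}$ differs from $Q_k$ by $O(1/n_k)$. Hence $Q=\int R\,\Pi(dR)$. Since $R(E_{\mathcal A})=1$ for $R\in\mathcal A$, we obtain $Q(E_{\mathcal A})\ge m$. $\square$

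### A.2 Proof of Proposition 2.1

Write $P(\alpha,G,Z)$ for the Cox-INAR law. Since $\lambda=\psi*Z$ and both $q$ and $\psi$ are summable, (A.1) shows that this law is continuous under convergence in law of $Z$ with bounded means. By monotone convergence, it is also the limit of the laws obtained by truncating $\alpha$.

Let $Z^{[\theta]}$ be the sum of a Poisson($\theta$) number of independent copies of $Z$. We claim that

$$P(\alpha,G,Z^{[\theta]})\in\overline{\mathcal N}\qquad\text{for all }\theta>0.\tag{A.2}$$

For $\theta=1$, there is exactly one copy with probability $1/e$, which gives the first assertion. If $Z$ is infinitely divisible with Laplace functional $\mathcal L$, apply (A.2) to its $k$th root with $\theta=k$. The resulting Poisson sums have the mean of $Z$ and Laplace functional $\exp\{-k(1-\mathcal L^{1/k})\}\to\mathcal L$. This gives the second assertion.

By the continuity above, it suffices to prove (A.2) when $\alpha$ has finite order $p$ and $Z\le B$ for a constant $B$. For each $L$, choose $z_1,\dots,z_L\in[0,B]$ such that this word, seen from a uniformly chosen position, converges in law to $Z$ as $L\to\infty$. Such words exist by the law of large numbers, applied to a concatenation of about $\sqrt L$ independent stretches of $Z$ of length about $\sqrt L$. Put

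$$K=\lceil L^2/c_{p+L}\rceil,\qquad \alpha'_{p+j}=z_j/K\quad(1\le j\le L),$$

and $\alpha'_j=0$ otherwise. Then $\log K=o(L)$, $|\alpha'|\le B/L$, and $\alpha+\alpha'\in A$ for large $L$.

Consider the INAR process with coefficients $\alpha+\alpha'$ and innovations $\varepsilon_t+KI_t$, where the $I_t$ are independent Bernoulli($\theta/L$) variables. Its individuals fall into four groups.

1. The $\varepsilon$-immigrants and their descendants through the lags of $\alpha$ form an INAR process with parameters $(\alpha,G)$. It is independent of groups 2 and 3.

2. The batches of size $K$ and their descendants through the lags of $\alpha$ form a process $W$. Since $\psi$ decays geometrically,
$$P(W_0>0)\le\frac\theta L\sum_s\min(1,K\psi_s)=O\Big(\frac{\log K}L\Big)\to0.$$

3. The third group consists of the children of group 2 through the lags of $\alpha'$, and their descendants through the lags of $\alpha$. Given $W$, the numbers of these children at different times are independent sums of Bernoulli variables with probabilities at most $B/K$. Their means are $\lambda^L=\alpha'*W$, and $E\lambda^L_0\le\theta B|\psi|$. They can be coupled with Poisson($\lambda^L_t$) variables with expected absolute error at most $(B/K)E\lambda^L_0\to0$ per time point.

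4. All remaining individuals belong to families of $\alpha'$-children of groups 1 and 3. Their expected number per time point is $O(|\alpha'|)\to0$.

It remains to identify the limit of $\lambda^L$. We have $E(\lambda^L\mid I)=\psi*Z^L$ with $Z^L_t=\sum_jz_jI_{t-p-j}$. By Young's inequality,

$$E\operatorname{Var}(\lambda^L_0\mid I)\le\frac{\theta K}L\,E\sum_s(\alpha'*C)_s^2\le\frac{\theta B^2}K\,E|C|^2\to0.$$

The Laplace functional of $Z^L$ is

$$\prod_s\Big(1-\frac\theta L\big(1-e^{-\sum_jz_jf_{s+j}}\big)\Big)\to\exp\{-\theta(1-Ee^{-\langle f,Z\rangle})\}.$$

Thus $Z^L\to Z^{[\theta]}$ in law with bounded means, and (A.1) yields (A.2). $\square$

### A.3 Proof of Theorem 2.2

Let $X^n$ be INAR processes with parameters $(\alpha^n,G_n)$ whose laws lie in $\mathcal N$ and converge to $Q$. We pass to subsequences without further mention. Thus $\alpha^n_j\to\alpha_j$ for each $j$, with $|\alpha|\le1$, and $G_n\to G$ on $\mathbb N_0\cup\{\infty\}$. Since $X^n$ dominates its i.i.d. innovations and $Q(F)>0$, the limit $G$ has no mass at infinity.

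By Skorokhod's representation, we may assume that $X^n\to X$ almost surely. Choose $J_n\to\infty$ so slowly that $\sum_{j\le J_n}|\alpha^n_j-\alpha_j|\to0$ and, for all rational $u\in(0,1)$,

$$\prod_{j\le J_n}\big(1-\alpha^n_j(1-u)\big)^{X^n_{-j}}\to\prod_{j\ge1}\big(1-\alpha_j(1-u)\big)^{X_{-j}}\quad\text{in probability on }F.\tag{A.3}$$

Let $a_n=\max_{j>J_n}\alpha^n_j$ converge to $a$.

**Case 1: $a=0$.** Split $\alpha^n=\alpha^{\rm near}+\alpha^{\rm far}$ into the lags $j\le J_n$ and $j>J_n$, and put $\lambda^n=\alpha^{\rm far}*X^n$. The pairs $(X^n,\lambda^n)$, and hence $(X,\lambda^n)$, converge in law to a stationary pair $(X,\lambda)$.

*Proof of (2.5).* The conditional pgf $\Phi_n(u)$ of $X^n_0$ given $X^n_{<0}$ is the product of the pgf of $G_n$, the left-hand side of (A.3), and $\exp\{-(1-u)\lambda^n_0(1+O(a_n))\}$. For fixed $t$ and large $n$, the variable $\lambda^n_t$ is a function of $X^n_{<0}$. Therefore, for large $n$,

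$$E\big[(u^{X^n_0}-\Phi_n(u))\,h_1(X^n_{<0})\,h_2(\lambda^n)\big]=0$$

whenever $h_1$ and $h_2$ are continuous functions of finitely many coordinates.

Such functions $h_1$ are dense in $L^1$, and $X^n\to X$. So the expectation still tends to zero if $h_1(X^n_{<0})$ is replaced by any bounded measurable function of $X_{<0}$. Take this function to vanish outside $F$ and use (A.3). Because the first component of $(X,\lambda^n)$ has a fixed law, we may pass to the limit. This gives (2.5).

*Proof of (2.6).* Fix $I$. From $X^n_s\ge\sum_{i\le I}\alpha^n_i\circ X^n_{s-i}$ we obtain

$$\lambda^n_0\ge\sum_{i\le I}\big(\alpha^n_i\lambda^n_{-i}+M^n_i\big),\qquad M^n_i=\sum_{j>J_n}\alpha^n_j\big(\alpha^n_i\circ X^n_{-j-i}-\alpha^n_iX^n_{-j-i}\big).$$

Summed in the order of time, $M^n_i$ is a martingale with predictable variation at most $a_n\lambda^n_{-i}$. Stopping and Chebyshev's inequality give $P(|M^n_i|>\epsilon,\ \lambda^n_{-i}\le K)\le a_nK/\epsilon^2\to0$. By (2.5), all $\lambda_t$ are finite on $F$. Letting $n$, then $K$, then $I$ tend to infinity proves (2.6).

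*Proof that $|\alpha|<1$.* Let $\bar X$ and $\bar\lambda$ denote the limits of the time averages. Take means in (2.5) and condition on the invariant $\sigma$-field. On $F$, this gives

$$\bar X=|\alpha|\bar X+E_G\varepsilon_0+\bar\lambda.\tag{A.4}$$

On $E_{\mathcal A}$ we have $\bar X<\infty$, so $G$ has finite mean. If $|\alpha|=1$, then $E_G\varepsilon_0=0$ and $\lambda=0$ on $E_{\mathcal A}$. The components in $\mathcal A$ would then be critical, which is excluded.

*Infinite divisibility.* Let $\psi^{\rm near}=\sum_{k\ge0}(\alpha^{\rm near})^{*k}$ and $b=\alpha^{\rm far}*\psi^{\rm near}$. Then $|b|<1$, $\max b\le a_n/(1-|\alpha^{\rm near}|)\to0$, and $\alpha^{\rm far}*\psi^n=\sum_{k\ge1}b^{*k}$. Lemmas A.2 and A.3 show that $\lambda$ is infinitely divisible.

**Notation for $a>0$.** We now mostly suppress the index $n$. Let $r\to\infty$ be a lag at which $a_n$ is attained. Put $\rho=a_n$ and $\delta=1-\rho$, and let $\alpha'$ be $\alpha^n$ with the coefficient at lag $r$ set to zero. Then $|\alpha'|<\delta$. Since $\rho$ is bounded away from zero,

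$$0<\inf_n\rho^{1/\delta}\le\rho^{1/\delta}\le e^{-1}.\tag{A.5}$$

The *lifeline* of an individual consists of itself and its successive descendants through lag $r$. A child through any other lag is a *side child*. Define

$$b_t=\sum_{i\ge0}\rho^i\alpha'_{t-ir},\qquad\kappa_n=\frac{\max b}\delta\le1,$$

and let $\kappa_n$ converge.

**Case 2: $a>0$ and $\kappa_n\to0$.** The mean family size splits into the lifeline, which contributes $\rho^i$ at time $ir$, and the remainder $\psi'=b*\psi^n$. The remainder is the convolution of the lifeline term with $\sum_{k\ge1}b^{*k}$. As $|b|<1$, Lemma A.2 gives

$$\sup\psi'\le10\kappa_n.\tag{A.6}$$

Choose integers $M\to\infty$ with $M\kappa_n\to0$. Put $h=\lceil q/\delta\rceil$ and $\ell=qh$, where the integers $q\to\infty$ grow so slowly that $M\rho^\ell\to\infty$. This is possible by (A.5). Let $b^\ell$ be defined like $b$, with the sum restricted to $i\le\ell$, and put $\lambda^n=b^\ell*X^n$. By (A.6) and Lemma A.3, the limit $\lambda$ is infinitely divisible.

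Let $G'$ be the limit law of $\sum_{i\le\ell}\rho^i\circ\varepsilon_{-ir}$. The corresponding counts at $r$ consecutive times are i.i.d. and dominated by $X^n$, so $G'$ has no mass at infinity. We prove (2.5) with $\alpha=0$ and innovation law $G'$. Then (2.6) is trivial, and (A.4) shows that $G'$ has finite mean.

Let $\Gamma=\{-ir:0\le i\le\ell\}$. An *entrant* is an immigrant or side child at a time in $\Gamma$ that has no ancestor of this kind. Delete the families of all entrants, let $X^\circ$ count the remaining individuals, and put $\lambda^\circ=b^\ell*X^\circ$. Let $V$ be the number of entrants whose lifeline reaches time $0$.

Given the remaining genealogy, the numbers of entrants at the times $-ir$ are independent and distributed as $\varepsilon_{-ir}+\sum_j\alpha'_j\circ X^\circ_{-ir-j}$. The entrants have independent families. Pass to a joint limit of $(X^n,\lambda^n,X^\circ,\lambda^\circ,V)$, keeping the same letters for the last three. It satisfies $X\ge X^\circ$ and $X_0\ge V$, and it has three further properties.

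(i) *Given $(X^\circ,\lambda^\circ)$, the law of $V$ is $G'*{\rm Poi}(\lambda^\circ_0)$.* This is the Poisson approximation, since $\max\alpha'\le\max b\to0$.

(ii) *On $\{V<\infty\}$, we have $\lambda=\lambda^\circ$, $X_0=X^\circ_0+V$, and $X_t=X^\circ_t$ for $t\ne0$.* Before the limit, the probability that $V\le K$ while there are more than $M$ entrants is at most $P({\rm Bin}(M,\rho^\ell)\le K)\to0$. If there are at most $M$ entrants, the discrepancy in each identity at a time $|t|<r$ has conditional mean at most $M\sup\psi'\to0$.

(iii) *On $\{X_0<\infty\}$, we have $X^\circ_0=0$.* Before the limit, $X^\circ_0>0$ requires a lifeline that passes through all of $\Gamma$. Consider the event that $X^n_0\le K$ and $X^n_{-ihr}>K$ for $i=1,\dots,q$. Its shifts by $0,hr,\dots,qhr$ are disjoint, so it has probability at most $1/(q+1)$. If instead $X^n_{-ihr}\le K$ for some such $i$, one of at most $K$ lifelines must survive $h$ steps. Hence
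$$P(X^n_0\le K,\ X^\circ_0>0)\le\frac1{q+1}+qKe^{-q}\to0.$$

By (i), $\{V<\infty\}=\{\lambda^\circ_0<\infty\}$ almost surely. By (ii), $F$ therefore coincides with the event that $\lambda^\circ_0$ and all $X^\circ_t$ are finite, which is determined by $(X^\circ,\lambda^\circ)$. On $F$, properties (ii) and (iii) give $(X_{<0},\lambda,X_0)=(X^\circ_{<0},\lambda^\circ,V)$. Now (2.5) follows from (i).

**Case 3: $a>0$ and $\kappa_n\ge\kappa>0$.** Here $c_j\not\to0$, so the laws in $\mathcal A$ satisfy (2.2). We derive a contradiction.

Choose $T$ with $b_T\ge\kappa\delta$, and put

$$L=\Big\lceil\frac{1+\log(2/\kappa)}\delta\Big\rceil,\qquad S=\{T-ir:0\le i\le L\},\qquad D=T+(2L+2)r.$$

The terms of $b_T$ with $i>L$ sum to at most $\rho^L\delta\le\kappa\delta/2$. Thus $\sigma:=\sum_{j\in S}\alpha'_j\ge\kappa\delta/2$, and $L\sigma\ge\kappa/2$.

Call a family started at time $0$ *short* if it lies in $[0,D-r]$. Say that it *doubles* if it has exactly two members at time $D$, and all members outside the families of these two lie in $[0,D-r]$. We claim that both events have probability at least some $\eta\in(0,1)$ that does not depend on $n$.

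An individual has no side child with probability at least $1-|\alpha'|\ge\rho$. It has exactly one side child, at a lag in $S$, with probability at least $\sigma\rho$. A family is short if the lifeline makes at most $L$ steps and has no side children. This has probability at least $(1-\rho^{L+1})\rho^{L+1}$.

A family doubles if the following three things happen.

- The lifeline makes between $L$ and $2L+1$ steps.
- Two of its first $L+1$ members each have one side child at a lag in $S$, and the lifeline has no other side children.
- The lifelines of these two children reach time $D$ and have no side children before that time.

Each of the two children lives at a time $T+kr$ with $|k|\le L$, so it needs at most $3L+2$ steps. The probability of doubling is therefore at least

$$\rho^L(1-\rho^{L+2})\binom{L+1}2\sigma^2\,\rho^{2L+2}\,\rho^{4(3L+2)}.$$

By (A.5), both lower bounds stay away from zero, which proves the claim. By iteration, with probability at least $\eta^{2^m}$, a family has $2^m$ members at time $mD$ and none in $(mD-r,mD)$.

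Let $B$ be an open and closed event that depends on finitely many negative coordinates, and suppose that $Q(B,X_0\ge1)>\pi>0$. At each occupied time, mark one individual uniformly at random. Let $H_s$ be the event that time $s$ is occupied and its marked individual has a short family. For large $n$, we have $P(B\cap H_0)\ge\pi\eta$, and $B$ depends only on times in $(-r,0)$.

Fix $m\ge1$ and put $K=\lceil2/(\pi\eta)\rceil$. The probabilities of the shifts of $B\cap H_0$ by $mD,2mD,\dots,KmD$ sum to at least two. By Bonferroni's inequality, two of these shifts intersect with probability at least $K^{-2}$. By stationarity,

$$P(B\cap H_{-imD})\ge K^{-2}\quad\text{for some }1\le i<K.$$

Let $B^\circ$ be the event that time $-imD$ is occupied and that $B$ holds after the family of its marked individual has been deleted. A short family does not reach $(-r,0)$, so $P(B^\circ)\ge K^{-2}$. Given $B^\circ$, the deleted family has its unconditional law. If it doubles $im$ times, it again avoids $(-r,0)$, and it puts $k=2^{im}$ individuals at time $0$. Letting $n\to\infty$, we conclude that

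$$Q(B,\ X_0\ge k)\ge K^{-2}\eta^k\quad\text{for some }k\in\{2^m,2^{2m},\dots,2^{Km}\}.\tag{A.7}$$

The constant $K$ depends on $B$ only through $\pi$. By approximation in measure, (A.7) holds for every $B\in\sigma(X_{<0})$ with $Q(B,X_0\ge1)>\pi$.

Now take

$$B=E_{\mathcal A}\cap\big\{E_Q\big((2/\eta)^{X_0}\mid X_{<0}\big)\le R\big\}.$$

The past determines the ergodic component, so the conditional expectation is finite on $E_{\mathcal A}$ by (2.2). The zero process is not in $\mathcal A$, so $Q(B,X_0\ge1)>0$ for a large constant $R$. Markov's inequality gives $Q(B,X_0\ge k)\le R(\eta/2)^k$. This contradicts (A.7) for large $m$, so Case 3 does not occur.

**Ergodic components.** The invariant $\sigma$-field of $(X,\lambda)$ is contained in $\sigma(X_{<0},\lambda)$ up to null sets. Hence (2.5) and (2.6) hold under almost every ergodic component of the pair that is carried by $F$. If $X$ has finite mean under such a component, so has $\lambda$, by (A.4). Lemma A.1 and (2.6) then show that the law of $X$ is in $\mathcal C$, with $Z=\lambda-\alpha*\lambda$. $\square$

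### A.4 Proof of Theorem 2.3

Suppose that $Q\in\overline{\mathcal N}$ is concentrated on $\mathbb N_0^{\mathbb Z}$. Its $n$-dimensional marginal is then a total variation limit of null marginals, so $E_Q\varphi_n\le\gamma$ for every level-$\gamma$ test. Proposition 2.1 gives both upper bounds, and the constant test $\varphi_n=\gamma$ completes (c).

For (a), let $\mathcal A_1,\mathcal A_2,\dots$ be compact sets of laws outside $\mathcal C$ that satisfy the assumptions. By Theorem 2.2, $Q(E_{\mathcal A_i})=0$ for all $Q\in\overline{\mathcal N}$. By Lemma A.4, there are $\epsilon_i>0$ and $n_i$ such that, for $n\ge n_i$, the event $\{d(\widehat P_n,\mathcal A_i)\le\epsilon_i\}$ has probability at most $\gamma2^{-i}$ under every null law. Reject if this event occurs for some $i$ with $n_i\le n$. This test has level $\gamma$, and it rejects eventually by the ergodic theorem.

For (b), it suffices to show that $Q(E_{\{P\}})\le1/e$ for all $Q\in\overline{\mathcal N}$. Indeed, Lemma A.4 then provides tests with size at most $1/e+\epsilon$ and power tending to one. Multiplying them by $\min\{1,\gamma/(1/e+\epsilon)\}$ gives the lower bound.

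Suppose that $Q(E_{\{P\}})>1/e$, and take $(X,\lambda)$ from Theorem 2.2. By (A.4), $\bar\lambda$ equals a finite constant $v$ on $E_{\{P\}}$. Given that it is finite, $\bar\lambda$ is non-negative and infinitely divisible, with an atom larger than $1/e$ at $v$. An infinitely divisible law with an atom is a shifted compound Poisson law (Sato, 1999, Theorem 27.4). So this conditional law is that of $v_0+S_N$, where $N$ is Poisson and $S$ is an independent, strictly increasing random walk. If $v>v_0$, the events $\{S_k=v-v_0\}$, $k\ge1$, are disjoint, and thus

$$P(S_N=v-v_0)\le\max_{k\ge1}P(N=k)\le1/e.$$

Hence $v=v_0$ is the essential infimum of $\bar\lambda$.

Write $\lambda$ as a sum of $k$ i.i.d. stationary processes. The event $\{\bar\lambda=v\}$ says that each of them has time average $v/k$. Given this event, they remain i.i.d. and stationary. Thus the conditional law $R$ of $\lambda$ is infinitely divisible.

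The law $R$ is also ergodic. Resampling one summand changes the time average of $e^{-\langle f,\lambda_{t+\cdot}\rangle}$ by at most $2|f|v/k$. By the Efron–Stein inequality, this average has variance at most $2|f|^2v^2/k$. Since $k$ is arbitrary, it is constant for every $f$.

The law of $\lambda$ given $E_{\{P\}}$ is stationary and absolutely continuous with respect to $R$, so it equals $R$. Hence $P$ has a Cox-INAR representation with $\lambda\sim R$. The process $Z=\lambda-\alpha*\lambda$ is then a sum of $k$ i.i.d. stationary processes. These are non-negative, for otherwise $Z_0$ would be negative with positive probability. Thus $P\in\mathcal C_{\rm ID}$, a contradiction. $\square$

### A.5 Proof of Proposition 2.5

Apply the proof of Theorem 2.2 to a sequence in the restricted null. The Poisson laws $G_n$ are tight, so their means are bounded. Each $X^n$ is an autoregression driven by white noise with variance $\operatorname{Var}\varepsilon^n_0+EX^n_0\sum_j\alpha^n_j(1-\alpha^n_j)$. Since $|\alpha^n|\le\bar\alpha$, the means and spectral densities of $X^n$ are uniformly bounded.

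In Cases 1 and 2, $\lambda^n=v^n*X^n$ with $|v^n|\le1$ and $\max v^n\to0$. Hence $\operatorname{Var}\lambda^n_0\to0$, and $\lambda$ is a finite constant. The laws $G$ and $G'$ are Poisson, so the components with finite mean are INAR($\infty$) processes with Poisson innovations. Thus $Q(E_{\{P\}})=0$ for every $Q$ in the closure of the restricted null. Lemma A.4, whose proof applies to any subset of $\mathcal N$, completes the argument. $\square$

### A.6 Proof of Theorem 3.1

*Level.* Let $X$ be an INAR process with parameters $(\alpha,G)$. For $s+J<t\le s+2J$, all lags $j>J$ refer to times before $s+J$. Their total contribution has the same conditional law as $c_J\circ Y_t$ with $Y_t=\sum_{j>J}(\alpha_j/c_J)\circ X_{t-j}$. So the conditional law of $(X_{s+1},\dots,X_{s+2J})$ given $X_{\le s+J}$ lies in $\mathcal M_J(\alpha,G)$. By convexity, so does the average of these laws over $s$. Therefore

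$$T_{n,J}\le\frac1N\Big\|\sum_{s=0}^{N-1}D_s\Big\|^2,\qquad D_s(\mathbf u)=\prod_ju_j^{X_{s+j}}-E\Big(\prod_ju_j^{X_{s+j}}\Bigm|X_{\le s+J}\Big),$$

where $\|\cdot\|$ is the norm of $L^2(w_J)$ and $\|D_s\|\le1$.

Along each residue class modulo $J$, the $D_s$ are martingale differences. A Hilbert-space martingale with $k$ increments of norm at most one has norm above $\sqrt{2kx}$ with probability at most $2e^{-x}$ (Pinelis, 1994, Theorem 3.5). A union bound and the Cauchy–Schwarz inequality give $P(T_{n,J}>2Jx)\le2Je^{-x}$. At the stated threshold, this equals $\gamma/(J(J+1))$, and these bounds sum to at most $\gamma$.

*Consistency.* By the ergodic theorem, $T_{n,J}/n$ converges to the squared distance between the pgf of $(X_1,\dots,X_{2J})$ under $P$ and the pgfs of $\mathcal M_J$. Suppose that this distance is zero for every $J$. Convergence of pgfs to a pgf in $L^2(w_J)$ implies convergence of the laws in total variation. So for each $J$, some model (3.1) is within total variation distance $1/J$ of the marginal of $P$.

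Move the time origin of this model to an independent uniform point of $\{J+1,\dots,2J\}$, and extend the variables by zeros. As $J\to\infty$, the shifted counts converge in law to $P$. Choose $J'\to\infty$ slowly, as in (A.3), and put

$$\lambda^J_t=c_JY_t+\sum_{J'<j\le J}\alpha^J_jX_{t-j}.$$

Given the origin and $Y$, the variable $\lambda^J_t$ is determined by $X_{<t-J'}$. The thinning probabilities that enter it are at most $c_{J'}\to0$. These are the facts used to derive (2.5) in Case 1 of Subsection A.3. Hence a subsequential limit $(X,\lambda)$ satisfies (2.5), with $X\sim P$. It is stationary because of the uniform shift. As $P$ is not critical, (A.4) gives $|\alpha|<1$, and $G$ and $\lambda$ have finite means. Lemma A.1 yields $P\in\mathcal C^+$, a contradiction. $\square$

### A.7 Proofs of Corollaries 4.1 and 4.2

Both critical laws and laws in $\mathcal C^+$ satisfy (2.5) for a stationary pair $(X,\lambda)$ with $|\alpha|\le1$. For Corollary 4.1, we assume such a representation and derive a contradiction. We use Raikov's (1937) theorem: if a sum of independent $\mathbb N_0$-valued variables is Poisson, then each summand is Poisson, possibly with mean zero.

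*Case (a).* Averaging (2.5) over $\lambda$ represents ${\rm Poi}(M_0)$ as the convolution of $G$, a mixed Poisson law, and the laws ${\rm Bin}(X_{-j},\alpha_j)$. By Raikov's theorem, $\alpha=0$, $G$ is Poisson with some mean $\mu$, and the mixing law is degenerate. So $M_0=\mu+\lambda_0$, and the $X_t$ are independent Poisson variables given $\lambda$.

Write $M_0=m(X_{<0})$. Given $\lambda$ and $X_{<-L}$, the last $L$ counts all vanish with positive probability. Since $m(X_{<0})=\mu+\lambda_0$ almost surely, it follows that $M_0=m(X_{<-L},0,\dots,0)$ almost surely. This holds for every $L$, contrary to the assumption.

*A common step.* Suppose that $X\ne0$ has an entire marginal pgf. If $\alpha_i,\alpha_j>0$ for some $i\ne j$, then $X_t\ge k$ is followed by $X_{t+i+j}\ge2k$ with conditional probability at least $(\alpha_i\alpha_j)^{2k}$. By iteration,

$$P(X_0\ge2^m)\ge P(X_0\ge1)(\alpha_i\alpha_j)^{2^{m+1}},$$

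which is impossible for an entire pgf. So at most one coefficient $\alpha_j$ is positive. If $\alpha_j=1$, then $X$ is periodic by (A.4). Otherwise, $X_0$ is the sum of two independent variables: $\sum_{i\ge0}\alpha_j^i\circ\varepsilon_{-ij}$, and a mixed Poisson variable with intensity $\Lambda_0=\sum_{i\ge0}\alpha_j^i\lambda_{-ij}$.

*Case (b).* An ergodic periodic process is bounded, so $\alpha_j<1$. By Raikov's theorem, $G$ is Poisson and $\Lambda_0$ is constant. Then $\lambda_0=\Lambda_0-\alpha_j\Lambda_{-j}$ is constant, and $P$ is one of the excluded Poisson INAR laws.

*Case (c).* Since $X$ is not periodic, $\alpha_j<1$. Boundedness forces $\lambda=0$, and then $\alpha_j=0$ because $X\ne0$. So $X$ is i.i.d., which is excluded.

*Case (d).* By (2.5), $(1+M_0/\nu)^{-\nu}\le(1-\alpha_j)^{X_{-j}}$. All conditional probabilities are positive, so for almost every $X_{<-j}$ this holds for all values of $X_{-j},\dots,X_{-1}$. Letting $X_{-j}\to\infty$ gives $\alpha_j=0$. Thus, given $\lambda$, the $X_t$ are independent with laws $G*{\rm Poi}(\lambda_t)$, and $G(0)>0$.

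Put $R_x(k)=P(X_0=x,X_1=k\mid X_{<0})$. We have $P(X_0=1\mid\lambda)=(G(1)/G(0)+\lambda_0)P(X_0=0\mid\lambda)$. Splitting according to whether $\lambda_0\le k^2$ gives

$$R_1(k)\le\big(G(0)^{-1}+k^2\big)R_0(k)+(1+k^2)e^{-k^2}.$$

On the other hand, $R_x(k)^{1/k}\to M_1/(\nu+M_1)$, where $M_1$ is evaluated at $X_0=x$. This limit is positive and strictly larger for $x=1$ than for $x=0$, a contradiction.

The remaining assertions of Corollary 4.1 follow from Theorems 2.3 and 3.1, since (2.2) holds in cases (a)–(c).

*Proof of Corollary 4.2.* The first two assertions follow from Theorem 2.3 with $\alpha=0$ and $\varepsilon_t=0$. Now let $Z\le B$ be ergodic, and let $X$ not be i.i.d. Then $X$ is ergodic and unbounded, its pgf is entire, and $P(X_0=0\mid X_{<0})\ge e^{-B}$. The last bound forces $\alpha=0$ in every representation (2.5), so $P$ is not critical.

In any such representation, $Ee^{s\lambda_0}\le E(1+s)^{X_0}\le e^{Bs}$ for all $s>0$, so $\lambda_0\le B$. A bounded infinitely divisible variable is constant. Hence $P\in\mathcal C_{\rm ID}$ would make $X$ i.i.d., and Theorem 2.3(b) applies. $\square$
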